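# The Computational Cost of an Unknown Transformation in High-Dimensional Box-Cox Regression

Claude

*Autonomous unpublished manuscript*

An old question about the Box-Cox model is what one pays for not knowing the transformation, especially when the noise is small. We study this question for the sparse nonparametric Box-Cox model and find that the price is computational. Let $s$ be the sparsity and $R\le s$ the signal-to-noise ratio, and suppose that the design is well conditioned. Up to logarithmic factors, $s$ observations suffice for consistent estimation by exhaustive search. They also suffice in polynomial time if the transformation is parametric. For an unspecified transformation, a convex pairwise probit estimator succeeds with $Rs$ observations. Our main result is a reduction from sparse principal component analysis. It shows that no polynomial-time method improves on $Rs$ by a power of $s$, under a hardness hypothesis that we verify for low-degree polynomials. A published special case of the hypothesis already yields a polynomial gap at larger $R$. Below the threshold, an efficient method cannot even decide which of two covariates carries almost all of the signal.

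**Keywords:** Box-Cox model, Composite estimation, High-dimensional regression, Sparse PCA, Statistical-computational gap.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be responses and let $X$ be an $n\times p$ design matrix with rows $x_i^\top$. Box and Cox (1964) proposed fitting a normal linear model after a power transformation of the response. For high-dimensional data, Zhou and Zou (2024a) studied the *nonparametric Box-Cox model*

$$g(Y_i)=x_i^\top\beta+\varepsilon_i,\qquad \varepsilon_i\overset{\text{iid}}{\sim}N(0,1), \tag{1}$$

where $g$ is an unknown increasing function and $\beta$ has at most $s$ nonzero entries. Their penalized composite probit estimator is efficiently computable and has the strong oracle property. They concluded that it adapts to $g$ at no cost in rate.

That conclusion leaves out the regime in which the cost of a transformation first became an issue. Bickel and Doksum (1981) found that estimating the power is most expensive when the noise is small. In model (1), small noise means a large signal-to-noise ratio $R\asymp\|\beta\|_2^2$. The bounds of Zhou and Zou (2024a) contain constants that depend on $\beta$, and their subsequent work (Zhou and Zou, 2024b) takes the linear predictor to be bounded. They expected the Bickel-Doksum effect to worsen with dimension. They also argued that a parametric form for $g$ brings no theoretical benefit.

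In this paper we determine how many observations are needed to estimate $\beta$ consistently as $R$ grows. For well-conditioned designs and $R\le s$, the answer is as follows, up to factors $s^{o(1)}$.

| Transformation | Any estimator | Polynomial time |
|---|---|---|
| Known | $s$ | $s$ |
| Unknown, parametric | $s$ | $s$ |
| Unknown, nonparametric | $s$ | $Rs$ |

The upper bounds are unconditional. The lower bound $Rs$ rests on an average-case hardness hypothesis stated in section 3.1. Under that hypothesis, the cost of an unknown transformation is a factor $R$ in sample size. It is paid only by computationally efficient methods, and a parametric family removes it. In particular, reducing the noise at fixed $(n,p,s)$ can turn a tractable problem into an intractable one.

Rank methods for model (1) in fixed dimension go back to Pettitt (1982); see Bickel and Ritov (1997) and Hoff and Basu (2026). In high dimensions, Klaassen et al. (2017) treat parametric transformations. For Gaussian or elliptical designs, the direction of $\beta$ can be estimated at the Lasso rate without knowing $g$ (Plan and Vershynin, 2016; Tan, 2016). Those arguments use the symmetry of the design, and our result indicates that good conditioning cannot replace it.

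The closest computational lower bounds concern linear regression with *ill-conditioned* designs (Zhang et al., 2014; Buhai et al., 2024; Kelner et al., 2024) and single-index models with *non-monotone* links (Damian et al., 2024). Here the design is well conditioned, the link is monotone and bi-Lipschitz, and the errors are normal. The Lasso would solve our hard instances if it were given $g$. To our knowledge, no gap caused by an unknown monotone transformation has been shown before.

Section 2 introduces the estimators and gives the upper bounds. Section 3 presents the reduction and the lower bound, and section 4 is a discussion. The proofs are collected in an appendix.

## 2 The Pairwise Probit Methodology

### 2.1 Setting

Write $B=\sqrt R$, $L=\log(np)$ and $\mu=X\beta$. For $y\in\mathbb R^n$ let $\|y\|_n^2=n^{-1}\sum_i(y_i-\bar y)^2$. We consider sequences of fixed-design problems with $s\to\infty$ and $R\to\infty$. The function $g$ is any increasing bijection from an interval onto $\mathbb R$. Estimators may use $s$, $R$ and a fixed, sufficiently large constant $C_0$. We assume the following.

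**(A1)** $C_0^{-1}\|v\|_2\le\|Xv\|_n\le C_0\|v\|_2$ whenever $\|v\|_0\le m:=\lceil sL\rceil$.

**(A2)** $\|\beta\|_0\le s$ and $\|\beta\|_2\le 2B$.

**(A3)** Let $\nu_k=\#\{i:k\le\mu_i<k+1\}$, and let $\hat f(x)=B\nu_{\lfloor Bx\rfloor}/n$ be the histogram of $\mu/B$. Then $\sup\hat f\le C_0$ and $\int(1+x^2)|\hat f-f|\,dx\to0$, where $f$ is an unknown density that is positive on some interval and zero elsewhere.

Condition (A1) is the sparse Riesz condition (Zhang and Huang, 2008). It forces $n\ge s$. Condition (A3) excludes widely separated clusters, whose distance the ranks could not reveal. Together the conditions give $\|\mu\|_n\asymp\|\beta\|_2\asymp B$ and $B\le C_0n$. They hold in probability for a standard Gaussian design when $\|\beta\|_2=B$ and $n\ge(s+B)L^3$.

We call an estimator *consistent* if $\|\hat\beta-\beta\|_2/\|\beta\|_2\to0$ in probability along every sequence $(X,\beta,g)$ satisfying (A1)–(A3).

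### 2.2 Estimation of $\beta$

Composite probit regression compares each response with a few thresholds. We compare it with every other response. Let $\psi(x)=\Phi(x/\sqrt2)$ and $\Psi(x)=\int_{-\infty}^x\psi$, and put

$$\tilde y_{ij}=I\{Y_i>Y_j\},\qquad \pi_{ij}(v)=\psi\big((x_i-x_j)^\top v\big).$$

Then $\mathbb E\tilde y_{ij}=\pi_{ij}(\beta)$ for every $g$. Define two losses,

$$F_0(v)=\sum_{i<j}\{\tilde y_{ij}-\pi_{ij}(v)\}^2,\qquad F_1(v)=\sum_{i<j}\big\{\Psi\big((x_i-x_j)^\top v\big)-\tilde y_{ij}(x_i-x_j)^\top v\big\}.$$

The loss $F_1$ is convex, and its gradient is the unweighted estimating function of Cheng et al. (1995). Set $\lambda=n^2/(B^3L)$ and $\mathcal S=\{v:\|v\|_0\le s,\ \|v\|_2\le3B\}$. The exhaustive-search and convex estimators are

$$\hat\beta^{\rm es}=\arg\min_{v\in\mathcal S}\ F_0(v)+\lambda\|Xv\|_n^2, \tag{2}$$

$$\hat\beta^{\rm cvx}=\arg\min_{\|v\|_1\le2B\sqrt s}\ F_1(v)+\lambda\|Xv\|_n^2. \tag{3}$$

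It suffices to solve (3) to additive accuracy one, which projected gradient descent does in polynomial time.

For a parametric transformation, suppose we can compute a list of $J$ vectors in $\mathbb R^n$. Suppose also that, with probability tending to one, some vector $y$ in the list satisfies

$$\|y-g(Y)\|_n\le n^{-1/2}. \tag{4}$$

A grid gives such a list of polynomial size for any family with a fixed number of parameters, provided that their range and the Lipschitz constant of $g(Y)$ in them are polynomially bounded. For each $y$ in the list, minimize

$$\tfrac12\|y-Xv\|_n^2+6C_0\sqrt{L/n}\,\|v\|_1$$

and keep the $s$ entries of largest magnitude. Let $\hat\beta^{\rm par}$ minimize the criterion in (2) over the resulting candidates that lie in $\mathcal S$.

### 2.3 Consistency

Call a pair *near* if $|\mu_i-\mu_j|\le10\sqrt L$. Put $M=n\sqrt L/B$ and $e_{ij}=\tilde y_{ij}-\pi_{ij}(\beta)$. Only near pairs contribute noise.

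**Lemma 1.** *Assume (A3). Let $\mathcal W$ be a nonrandom family of at most $e^{\ell}$ arrays $(w_{ij})$, with $\ell\to\infty$ and entries uniformly $O(n)$. With probability tending to one, every $w\in\mathcal W$ satisfies*

$$\Big|\sum_{i<j}w_{ij}e_{ij}\Big|\le C\Big(M\ell\sum_{\text{near}}w_{ij}^2\Big)^{1/2}+1 .$$

Both losses control the discrepancy $D(v)=\sum_{i<j}\{\pi_{ij}(v)-\pi_{ij}(\beta)\}^2$. A fit with small discrepancy may open gaps in the linear predictor, but it cannot compress it. The penalty in (2) and (3) rules out the gaps.

**Lemma 2.** *Assume (A3). If a nonrandom sequence $v$ satisfies $D(v)=o(n^2/B)$ and $\|Xv\|_n^2\le\|\mu\|_n^2+o(B^2)$, then $\|X(v-\beta)\|_n=o(B)$.*

**Theorem 1.**

*(i) If $n\ge sL^3$, then $\hat\beta^{\rm es}$ is consistent.*

*(ii) If $n\ge sL^3$ and the list satisfies (4), then $\hat\beta^{\rm par}$ is consistent. It is computable in time polynomial in $n$, $p$ and $J$.*

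*(iii) If $n\ge RsL^5$, then $\hat\beta^{\rm cvx}$ is consistent.*

## 3 The Computational Threshold

We now show that the factor $R$ in Theorem 1(iii) reflects the problem and not the estimator. Algorithms may be randomized. As is customary, real arithmetic and sampling from normal and uniform laws have unit cost.

### 3.1 Sparse principal component analysis

Let $d\ge s^2$ be polynomial in $s$. Let $z\in\mathbb R^d$ have $z_1=-s^{-1/2}$ and $s-1$ further nonzero entries $\pm s^{-1/2}$, with uniformly random positions and signs. We observe polynomially many vectors in $\mathbb R^d$. Under the null they are i.i.d. $N(0,I)$. Under the alternative they are independent given $z$, and the $i$-th has law $N(0,I+\theta_izz^\top)$ with $\theta_i>-1$ known. The regime of interest is

$$\sum_i\theta_i^2\le s^{2-\delta}\quad\text{for some fixed }\delta>0. \tag{5}$$

**Hypothesis 1.** *If (5) holds and every $\theta_i$ equals $-s/(s+1)$, then no polynomial-time test has both error probabilities tending to zero.*

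**Hypothesis 2.** *The same is true if each $\theta_i$ equals either $-s/(s+1)$ or a common value $\theta\ge0$.*

Hypothesis 1 is the polynomial-time form of the assumption of Buhai et al. (2024), with their prior and their spike strength; see also Kelner et al. (2024). For equal positive spikes, the corresponding threshold has been derived from the planted clique conjecture (Berthet and Rigollet, 2013; Brennan and Bresler, 2019).

Hypothesis 2 allows both kinds of observations at once. We have not seen it stated before, and we do not derive it from either special case. The next result gives the usual evidence for it, by adapting a calculation of Bandeira et al. (2020) and Ding et al. (2024).

**Theorem 2.** *Under (5), uniformly over polynomials $F$ of degree at most $s^{\delta/3}$ in the observations,*

$$|\mathbb E_{\rm alt}F-\mathbb E_{\rm null}F|\le o(1)\,(\operatorname{Var}_{\rm null}F)^{1/2}.$$

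### 3.2 The reduction

Let

$$n=\lceil s^\alpha\rceil,\quad R=s^\rho,\quad p=\lceil s^\gamma\rceil,\qquad 1<\alpha<2<\gamma,\quad 0<\rho<2\alpha. \tag{6}$$

The reduction takes an $n_0\times(p-1)$ matrix $A$ of observations with spike $-s/(s+1)$ and a $K\times(p-1)$ matrix $H$ of observations with spike $\theta$. For a small $\delta>0$ set

$$n_0=\lceil s^{2-\delta}\rceil,\qquad \tau=\tfrac14\sqrt{n_0/n},\qquad t=\frac{s}{\tau\sqrt{s-1}},$$

so that $t^2\asymp s^{\alpha-1+\delta}$. We use two choices of $(\theta,K)$.

- **Case 1:** $\alpha<\rho-1$. Take $\theta=0$ and $K=2\lceil s^{1+\delta}\rceil$. Then $t^2K^2\asymp s^{\alpha+1+3\delta}$, and $H$ is pure noise that we generate ourselves.
- **Case 2:** $\alpha<\rho+1$. Take $\theta=s^{1-2\delta}$ and $K=2\lceil s^{3\delta}\rceil$. Then $t^2K^2\asymp s^{\alpha-1+7\delta}$.

In either case, fix $\delta$ so small that each of $t$, $s/t^2$, $n_0/n$, $n/K$, $n/B$ and $B/(tK)$ grows like a positive power of $s$. Both choices satisfy

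$$K(1+\theta)\ge s^{1+\delta},\qquad n_0+K\theta^2=O(s^{2-\delta}). \tag{7}$$

Divide $[-1,1]$ into $K$ equal cells and let $\omega=1/(K\log s)$. Let $\mathcal V$ be the set of points of $[-1,1]$ at distance at least $2\omega$ from every cell endpoint. Define

$$q_1(x)=\tfrac12(5x+|x|),\qquad q_2(x)=\tfrac12(5x-|x|).$$

These functions have slopes 2 and 3 on the two half-lines, in opposite orders. Write $A_1$ for the first column of $A$, and $A_-$, $H_-$ for the matrices with their first column removed.

**Algorithm 1: From sparse PCA to the nonparametric Box-Cox model**

1. Independently draw $b$ uniformly from $\{1,2\}$ and, for $i\le n$, draw $V_i$ uniformly from $\mathcal V$ and $\zeta_i,\xi_i$ from $N(0,1)$. Let $\Pi$ be the $n\times K$ indicator matrix of the cells containing the $V_i$.
2. With $\kappa_i=q_b'(V_i)$, set
$$Y_i=BV_i+\zeta_i,\qquad r_i=(\kappa_i-\kappa_i^{-1})\zeta_i+(1-\kappa_i^{-2}-t^2/s)^{1/2}\xi_i .$$
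3. If $\tau\|r\|_2\le\|A_1\|_2$, let $O$ consist of the first $n$ rows of a Householder reflection chosen so that $OA_1=\tau r$. Otherwise use the first $n$ rows of the identity. Thus $O$ depends only on $(A_1,r)$.
4. Output $Y$ and
$$X=\big[\,q_1(V),\ q_2(V),\ OA_-+(1+\theta)^{-1/2}\Pi H_-\,\big].$$

The idea is as follows. Each of the first two covariates explains the response almost perfectly on its own scale. The correct scale is the one on which the true errors have constant variance. The negative spike hides a heteroscedastic part of the apparent noise inside a sparse combination of the remaining covariates, so the two scales look alike.

On its own, the negative spike would make the design ill conditioned. The term $\Pi H_-$ restores the conditioning. In the hidden direction it adds only a step function of $V$, which the unknown transformation absorbs.

Using one column of a spiked sample as a response is due to Bresler et al. (2018) and, for negative spikes, to Buhai et al. (2024) and Kelner et al. (2024). The new ingredients are the competing scales and the repair of the design through $g$.

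The models produced have the special form

$$\beta_b=B,\quad \beta_{3-b}=0,\quad \|\beta\|_2=(1+o(1))B,\quad \min_{\beta_j\ne0}|\beta_j|\ge\frac{s^{\alpha-1}}{\sqrt n},\quad 1\le g'\le4\ \text{a.e.} \tag{8}$$

**Lemma 3.** *(a) Under the null, $(X,Y)$ is independent of $b$.*

*(b) Under the alternative, there are a random triple $(X^*,\beta,g)$ and a vector $\varepsilon\sim N(0,I_n)$ independent of it such that, with probability tending to one,*

$$X=X^*\qquad\text{and}\qquad g(Y)=X^*\beta+\varepsilon .$$

*The triple satisfies (A1)–(A3) and (8) in probability, where $f$ is the density of $q_b(U)$ for $U$ uniform on $[-1,1]$. Given $(b,z,H)$, the pair $(\beta,g)$ is fixed and the rows of $X^*$ are i.i.d.*

### 3.3 Main result

**Theorem 3.** *In the setting (6), assume either that $\alpha<\rho-1$ and Hypothesis 1 holds, or that $\alpha<\rho+1$ and Hypothesis 2 holds. Then no polynomial-time procedure identifies $b$ with probability tending to one along all sequences satisfying (A1)–(A3) and (8). In particular, no polynomial-time estimator is consistent.*

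Combining Theorems 1 and 3 locates the threshold.

**Corollary 1.** *Let $n=\lceil s^\alpha\rceil$, $R=s^\rho$ and $p=\lceil s^\gamma\rceil$, with $\alpha>1$, $0<\rho\le1$ and $\gamma>2$. A consistent estimator always exists. A consistent polynomial-time estimator exists if $\alpha>1+\rho$. Under Hypothesis 2, none exists if $\alpha<1+\rho$.*

The existence of a gap needs only the published hypothesis. For example, at $R=s^3$ and $3/2<\alpha<2$, exhaustive search is consistent, while Hypothesis 1 excludes every polynomial-time estimator.

In (8), every nonzero coefficient exceeds the usual minimal signal level $\sqrt{\log p/n}$ by a power of $s$. An estimator that selects the true support identifies $b$, so we also have the following.

**Corollary 2.** *Under the assumptions of Theorem 3, no polynomial-time estimator selects the true support with probability tending to one along all sequences satisfying (A1)–(A3) and (8).*

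## 4 Discussion

We have shown that, for consistent estimation, an unspecified transformation costs at most logarithmic factors statistically. Subject to Hypothesis 2, it costs a factor $R$ computationally. The barrier covers any polynomial-time version of composite probit regression, whatever its thresholds, weights or penalty. It also covers the larger models of Han (1987) and Chen (2002), whose extension to $p\gg n$ Zhou and Zou (2024a) left open. Under our hypotheses, an efficient method for those models cannot work with about $s\log p$ observations uniformly over well-conditioned designs and noise levels.

Several questions remain. The threshold is sharp only in its exponent and only for $R\le s$. For larger $R$, our lower bound stops at $s^2$. We have not based Hypothesis 2 on planted clique, and Theorem 2 is evidence for it, not a proof. Finally, our hard designs have bounded sparse eigenvalues but contain a dense factor. The threshold may be lower if the whole spectrum of the population covariance is bounded.

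## Appendix: Technical Proofs

Below, $C$ denotes constants depending only on $C_0$ and $f$, and "w.h.p." means with probability tending to one.

### Proof of Lemma 1.

*Proof.* A pair that is not near is ordered differently by $Y$ and $\mu$ with probability at most $e^{-25L}$. Hence w.h.p. $|e_{ij}|\le e^{-25L}$ for all such pairs, and together they contribute at most 1.

For the near pairs we use the decomposition of Hoeffding (1963) and Janson (2004). By (A3), each index belongs to at most $CM$ near pairs. Greedy edge coloring therefore splits these pairs into $k\le CM$ matchings. Within a matching, the $e_{ij}$ are independent and centered, and each has range one. Hölder's inequality and Hoeffding's lemma give

$$\mathbb E\exp\Big(x\sum_{\text{near}}w_{ij}e_{ij}\Big)\le\exp\Big(\frac{kx^2}{8}\sum_{\text{near}}w_{ij}^2\Big),\qquad x\in\mathbb R .$$

Chernoff's bound and a union bound over $\mathcal W$ finish the proof. □

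### Proof of Lemma 2.

*Proof.* Put $\Delta=X(v-\beta)$. We have $\sum_i\mu_i^2=O(nB^2)$, $\|\Delta\|_n=O(B)$ and

$$\|\Delta\|_n^2=\|Xv\|_n^2-\|\mu\|_n^2-\frac1{n^2}\sum_{i,j}(\mu_i-\mu_j)(\Delta_i-\Delta_j). \tag{9}$$

It suffices to bound the last sum below by $-o(n^2B^2)$. Fix $\eta\in(0,1)$.

*Step 1: bad pairs.* Call a pair bad if $|\pi_{ij}(v)-\pi_{ij}(\beta)|>\eta\psi'(3)$. There are $o(n^2/B)$ bad pairs. The function $\psi$ is increasing and $\psi'\ge\psi'(3)$ on $[-3,3]$. So a pair with $\mu_i\le\mu_j$ that is not bad satisfies

$$\Delta_j-\Delta_i\ge-(\mu_j-\mu_i)-1,\qquad\text{and}\qquad|\Delta_j-\Delta_i|\le\eta\ \text{ if }\mu_j-\mu_i\le2. \tag{10}$$

*Step 2: heavy bins.* Choose a compact interval $I$ on which $f>0$ and such that $\int_{I^c}(1+x^2)f<\eta$. Then choose $c>0$ so that $\{x\in I:f(x)<2c\}$ has measure less than $\eta$ and $c\int_I(1+x^2)\,dx<\eta$.

Call a bin $[k,k+1)\subset BI$ heavy if $\nu_k\ge cn/B$. By (A3), eventually at most $2\eta B$ bins in $BI$ are not heavy. Also, the indices outside the heavy bins satisfy $\sum(B^2+\mu_i^2)\le3\eta nB^2$.

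*Step 3: representatives.* Pick one index uniformly from each heavy bin, independently across bins. A given pair is picked with probability at most $(B/cn)^2$. A given pair inside one heavy bin contains that bin's representative with probability at most $2B/(cn)$. By Markov's inequality we can fix a choice with the following two properties: only $o(B)$ pairs of representatives are bad, and only $o(n)$ indices form a bad pair with their own representative.

Retain the heavy bins whose representative forms no bad pair with another representative. Let $\mathcal G$ consist of the indices in retained bins that do not form a bad pair with their own representative. Each discarded heavy bin holds at most $C_0n/B$ indices, and $|\mu_i|=O(B)$ on all heavy bins. Thus, eventually, at most $3\eta B$ bins in $BI$ are not retained, and

$$\sum_{i\notin\mathcal G}(B^2+\mu_i^2)\le4\eta nB^2. \tag{11}$$

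*Step 4: chaining.* Let $k<l$ be consecutive retained bins. By (10), the increment of $\Delta$ between their representatives is at least $-\eta$ if $l=k+1$. Otherwise it is at least $-(l-k+2)\ge-4(l-k-1)$. Summing these increments gives, for $i,j\in\mathcal G$ with $\mu_i\le\mu_j$,

$$\Delta_j-\Delta_i\ge-2\eta-\eta(\mu_j-\mu_i+1)-12\eta B .$$

So pairs in $\mathcal G\times\mathcal G$ contribute at least $-C\eta n^2B^2$ to the sum in (9).

Over the remaining pairs, $\sum(\mu_i-\mu_j)^2\le C\eta n^2B^2$ by (11), and $\sum(\Delta_i-\Delta_j)^2\le Cn^2B^2$. By the Cauchy-Schwarz inequality, these pairs contribute at least $-C\sqrt\eta\,n^2B^2$. The constants do not depend on $\eta$, which was arbitrary. □

### Proof of Theorem 1.

*Proof.* Split any $v\in\mathbb R^p$ into blocks of $m$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks after the first sum to at most $\|v\|_1/\sqrt m$. Applying (A1) to each block gives the standard bound

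$$\|v\|_2\le C\big(\|Xv\|_n+\|v\|_1/\sqrt m\big). \tag{12}$$

We will show that each estimator satisfies, w.h.p. and with a nonrandom remainder,

$$\tfrac12D(\hat\beta)+\lambda\|X\hat\beta\|_n^2\le\lambda\|\mu\|_n^2+o(\lambda B^2). \tag{13}$$

Since $\lambda B^2=n^2/(BL)$, Lemma 2 then gives $\|X(\hat\beta-\beta)\|_n=o_P(B)$. All three estimators have $\|\hat\beta-\beta\|_1\le5B\sqrt s$, so (12) yields consistency.

(i) We have

$$F_0(v)-F_0(\beta)=D(v)-2\sum_{i<j}e_{ij}\{\pi_{ij}(v)-\pi_{ij}(\beta)\}.$$

For each support of size $s$, take an $n^{-4}$-net of the ball of radius $3B$. The union of these nets has at most $e^{CsL}$ points. For $s$-sparse $v$, (A1) gives $|(x_i-x_j)^\top v|\le C\sqrt n\|v\|_2$. Hence moving to the nearest net point changes each term of the display by $o(1)$. Lemma 1 now shows that w.h.p.

$$|F_0(v)-F_0(\beta)-D(v)|\le\tfrac12D(v)+CMsL\qquad\text{for all }v\in\mathcal S. \tag{14}$$

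Here $MsL/(\lambda B^2)=sL^{5/2}/n\to0$. Comparing the criterion at $\hat\beta^{\rm es}$ and at $\beta$ gives (13).

(ii) Let $y$ satisfy (4). W.h.p. the empirical covariance of $y-X\beta$ with each column of $X$ is at most $3C_0\sqrt{L/n}$ in absolute value. The basic inequality for the Lasso (Bickel et al., 2009) then shows that its error $w$ satisfies

$$\|w\|_1\le4\sqrt s\|w\|_2,\qquad \|Xw\|_n^2\le C\sqrt{sL/n}\,\|w\|_2 .$$

By (12), $\|w\|_2\le C\sqrt{sL/n}$. Keeping the $s$ largest entries at most doubles the error. So some candidate $v^*\in\mathcal S$ has $\sum_i\Delta_i^2\le CsL$, where $\Delta$ is the centered version of $X(v^*-\beta)$.

To bound $D(v^*)$, assign each pair to its member $i$ with the larger value of $|\Delta_i|$. Pairs with $|\mu_i-\mu_j|>10\sqrt L+2|\Delta_i|$ contribute at most 1 in total. At most $C(n/B)(\sqrt L+|\Delta_i|)$ other pairs are assigned to $i$, and each contributes at most $\min(1,\Delta_i^2)$. Hence $D(v^*)\le CMsL$.

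Also $\|Xv^*\|_n^2=\|\mu\|_n^2+o(B^2)$. Comparing the criterion at $\hat\beta^{\rm par}$ and at $v^*$, and applying (14) to both, gives (13).

(iii) Since $0\le\Psi''\le1/2$, we have $\Psi(x')-\Psi(x)-\psi(x)(x'-x)\ge\{\psi(x')-\psi(x)\}^2$. Therefore

$$F_1(v)-F_1(\beta)\ge D(v)-\|v-\beta\|_1\max_{k\le p}\Big|\sum_{i<j}e_{ij}(x_{ik}-x_{jk})\Big| .$$

Each index lies in at most $CM$ near pairs, so (A1) gives $\sum_{\text{near}}(x_{ik}-x_{jk})^2\le CMn$. By Lemma 1, the maximum is w.h.p. at most $CM\sqrt{nL}$. For feasible $v$, the subtracted term is thus at most $Cn^{3/2}s^{1/2}L$. Its ratio to $\lambda B^2$ is $C(RsL^4/n)^{1/2}\to0$, which gives (13). □

### Proof of Theorem 2.

*Proof.* Let $\chi_{\mathbf j}$ be the orthonormal Hermite polynomials. By the Cauchy-Schwarz inequality it suffices to show that

$$\sum_{1\le|\mathbf j|\le\ell}(\mathbb E_{\rm alt}\chi_{\mathbf j})^2\to0,\qquad \ell=s^{\delta/3}.$$

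For one observation $x\sim N(0,I+\theta_izz^\top)$, we have $\mathbb E\exp(x^\top y-\|y\|_2^2/2)=\exp\{\theta_i(z^\top y)^2/2\}$. Comparing coefficients shows that odd degrees have mean zero and that

$$\sum_{|\mathbf j|=2k}\mathbb E_z\chi_{\mathbf j}\;\mathbb E_{z'}\chi_{\mathbf j}=\binom{2k}{k}4^{-k}(\theta_i\,z^\top z')^{2k}.$$

Multiplying over observations, the sum of interest equals $\sum_{1\le k\le\ell/2}c_k\,\mathbb E(z^\top z')^{2k}$. Here $z'$ is an independent copy of $z$, and

$$\sum_{k\ge0}c_ky^k=\prod_i(1-\theta_i^2y)^{-1/2},\qquad c_k\ge0 .$$

Let $\Theta=\sum_i\theta_i^2$. At $y=1/(2\Theta)$ the product is at most $e^{1/2}$, so $c_k\le2(2\Theta)^k$.

Let $S$ be the size of the intersection of the two supports, so that $|z^\top z'|\le S/s$. The variable $S-1$ is hypergeometric with mean at most one. Comparison with the binomial (Hoeffding, 1963) gives $\mathbb Ee^{S}\le e^3$, and hence $\mathbb ES^{2k}\le e^3(2k)!\le e^3\ell^{2k}$. The sum is therefore at most $2e^3\sum_{k\ge1}(2\Theta\ell^2/s^2)^k$, which tends to zero by (5). □

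### Proof of Lemma 3.

*Proof.* (a) Condition on $(b,V,\zeta,\xi,A_1)$. The matrix $O$ is then fixed and has orthonormal rows, so $OA_-$ and $H_-$ are independent standard Gaussian matrices. They are thus independent of $(b,V,\zeta)$. The output is a function of these two matrices and $(V,\zeta)$, so it is independent of $b$.

(b) Condition on $(b,z)$. Let $u\in\mathbb R^{p-2}$ be the unit vector proportional to $(z_2,\dots,z_{p-1})$.

*Step 1: the design and the errors.* In a row of $A$, the first entry has variance $s/(s+1)$, and its covariance with the other entries is $u\sqrt{s-1}/(s+1)$. Gaussian regression on the first entry gives

$$A_-=\frac{\sqrt{s-1}}{s}A_1u^\top+\tilde A,$$

where $\tilde A$ is independent of $A_1$ and has i.i.d. rows $N(0,I-uu^\top+uu^\top/s)$. The matrix $O\tilde A$ has i.i.d. rows with the same law, and it is independent of $(V,\zeta,\xi,A_1,H)$. Define

$$E=t^{-1}ru^\top+O\tilde A,\qquad X^*=\big[\,q_1(V),\ q_2(V),\ E+(1+\theta)^{-1/2}\Pi H_-\,\big].$$

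Given $H$, the rows of $X^*$ are i.i.d. Since $\mathbb Er_i^2\le8$, w.h.p. $\tau^2\|r\|_2^2\le0.6\,n_0\le\|A_1\|_2^2$. On that event $OA_-=E$ and $X=X^*$.

Put $h=tEu=r+tO\tilde Au$. Then

$$h_i=(\kappa_i-\kappa_i^{-1})\zeta_i+(1-\kappa_i^{-2})^{1/2}\xi_i',$$

where the $\xi_i'$ are i.i.d. standard normal and independent of $(V,\zeta,H)$. Define

$$\varepsilon_i=\kappa_i\zeta_i-h_i=\kappa_i^{-1}\zeta_i-(1-\kappa_i^{-2})^{1/2}\xi_i' .$$

Given $V$, the pairs $(h_i,\varepsilon_i)$ are independent and Gaussian, with variances $\kappa_i^2-1$ and $1$ and covariance zero. The matrix $E(I-uu^\top)$ is independent of $(V,h,\varepsilon,H)$. Hence $\varepsilon\sim N(0,I_n)$ is independent of $(V,h,H,E(I-uu^\top))$, and these variables determine $X^*$.

*Step 2: the coefficients and the transformation.* Let $a=(1+\theta)^{-1/2}H_-u$. Its entries are i.i.d. centered normal with variance in $[1-1/s,1]$. Let $\beta$ have $\beta_b=B$, $\beta_{3-b}=0$ and remaining coordinates $tu$. Then

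$$\mu=X^*\beta=Bq_b(V)+t\Pi a+h. \tag{15}$$

The vector $\beta$ has $s$ nonzero entries, and $\|\beta\|_2^2=B^2+t^2=(1+o(1))B^2$. Its smallest nonzero entry has magnitude $t/\sqrt{s-1}\ge4\sqrt{n/n_0}\ge s^{\alpha-1}/\sqrt n$.

Suppose $y/B$ lies in cell $k$ at distance at least $\omega$ from its endpoints. For such $y$ define $g(y)=q_b(y)+ta_k$. Extend $g-q_b$ linearly between these intervals and by constants outside them.

W.h.p. all $|a_k|$ and $|\zeta_i|$ are at most $\log s$. Since $B/(tK)$ grows like a power of $s$, we have $t\log s=o(\omega B)$. Thus $g-q_b$ has slope $o(1)$, and $1\le g'\le4$. If some $|a_k|>\log s$, we take $g=q_b$ instead. This proves (A2) and (8).

W.h.p. $|\zeta_i|\le\omega B$ for every $i$, so $Y_i$ and $BV_i$ lie in the same one of the intervals above. Since $K$ is even, $g$ has constant slope $\kappa_i$ on that interval. By (15),

$$g(Y_i)=g(BV_i)+\kappa_i\zeta_i=(\mu_i-h_i)+(h_i+\varepsilon_i)=\mu_i+\varepsilon_i .$$

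*Step 3: condition (A3).* Fix $H$ with $\max_k|a_k|\le\log s$. The variables $\mu_i=g(BV_i)+h_i$ are then i.i.d.

Consider the part of the law of $g(BV_i)/B$ that comes from one half of $[-1,1]$, on which $q_b$ has slope $\kappa$. Its density equals $(1+o(1))/(2\kappa)$ on a set that differs from the image of that half under $q_b$ by measure $o(1)$. It vanishes elsewhere.

Adding $h_i/B$ convolves each of the two parts with a normal law of variance $O(B^{-2})$. This convolution and averaging over bins of width $1/B$ are contractions in both $L_1$ and $L_\infty$, and they tend strongly to the identity in $L_1$. Hence $\mathbb E\hat f\le1$ eventually, and $\mathbb E\hat f\to f$ in $L_1$.

W.h.p. all $|\mu_i|<4B$. Since $n/B$ grows like a power of $s$, Bernstein's inequality and a union bound give $|\nu_k-\mathbb E\nu_k|=o(n/B)$ for all bins in that range, w.h.p. Condition (A3) follows.

*Step 4: condition (A1).* Write an $m$-sparse vector as $v=(c_1,c_2,c_3u+v')$ with $v'\perp u$, and let $c=(c_1,c_2,c_3)^\top$. Then $\|v\|_2^2=\|c\|_2^2+\|v'\|_2^2$ and

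$$X^*v=Tc+Ev'+(1+\theta)^{-1/2}\Pi H_-v',\qquad T=\big[q_1(V),\ q_2(V),\ \Pi a+h/t\big].$$

We first treat $T$. W.h.p. each cell contains at most $2n/K$ of the $V_i$. Given such a $V$, the following all have variance $O(1/K)$: the empirical mean of $\Pi a$, its empirical second moment, and its empirical covariances with $q_1(V)$ and $q_2(V)$. Also $\|h/t\|_n\to0$ in probability. So the empirical covariance matrix of $T$ converges in probability to $\operatorname{diag}(\Gamma,1)$, where $\Gamma$ is the covariance matrix of $(q_1(U),q_2(U))$. It is positive definite because $U$ and $|U|$ are uncorrelated and nondegenerate. Hence w.h.p.

$$C^{-1}\|c\|_2\le\|Tc\|_n\le C\|c\|_2\qquad\text{for all }c. \tag{16}$$

On $u^\perp$, the matrices $E$ and $H_-$ act as standard Gaussian matrices independent of $(\Pi,T)$. A $k\times j$ standard Gaussian matrix $G$ satisfies

$$\big|\,\|Gy\|_2-\sqrt k\,\big|\le\sqrt j+x\qquad\text{for all unit vectors }y,$$

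with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). The vectors $v'$ range over at most $p^m$ subspaces of dimension at most $2m$. So w.h.p. the deviation is at most $C\sqrt{mL}$ on all of these subspaces.

We have $mL=o(n)$, and $mL=o(K(1+\theta))$ by (7). Therefore

$$\|Ev'\|_n\le2\|v'\|_2,\qquad \frac{\|\Pi H_-v'\|_n}{\sqrt{1+\theta}}\le\frac{\sqrt2\,(\sqrt K+C\sqrt{mL})}{\sqrt{K(1+\theta)}}\|v'\|_2\le2\|v'\|_2 . \tag{17}$$

Together with (16), this gives the upper bound in (A1).

For the lower bound, let $P$ be the projection onto the orthogonal complement of the columns of $\Pi$ and $T$. It annihilates constants and has rank at least $n-K-3=(1-o(1))n$. The same Gaussian bound gives

$$\|X^*v\|_n\ge n^{-1/2}\|PX^*v\|_2=n^{-1/2}\|PEv'\|_2\ge\tfrac12\|v'\|_2 .$$

By (16) and (17), we also have $\|X^*v\|_n\ge C^{-1}\|c\|_2-4\|v'\|_2$. The last two inequalities give $\|v\|_2\le C\|X^*v\|_n$. All constants in this step are absolute, so (A1) holds for large enough $C_0$. □

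### Proof of Theorem 3.

*Proof.* Suppose that a polynomial-time procedure identifies $b$ along every sequence satisfying (A1)–(A3) and (8). A consistent estimator would give such a procedure, by choosing the larger of $\hat\beta_1$ and $\hat\beta_2$. Run the procedure on the output of Algorithm 1, and call the trial a success if it returns $b$.

Under the null, the success probability is at most $1/2$ by Lemma 3(a).

Under the alternative, Lemma 3(b) provides a nonrandom sequence $\eta_s\to0$ with the following property. W.h.p., $(X^*,\beta,g)$ belongs to the set $\mathcal M_{s,b}$ of triples that satisfy (A1), (A2), (A3) and (8) with the vanishing terms bounded by $\eta_s$.

For fixed $b$, every sequence chosen from these sets is one along which the procedure succeeds. Choosing a nearly worst triple for each $s$ shows that the supremum of the error probability over $\mathcal M_{s,b}$ tends to zero. By the coupling in Lemma 3(b), the trial succeeds with probability $1-o(1)$.

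Now perform $\lceil\log s\rceil$ trials on disjoint batches of observations, and reject the null if at least three quarters of them succeed. Under the null the trials are independent, so the rejection probability tends to zero. Under the alternative, Markov's inequality applied to the number of failures shows that it tends to one.

This test runs in polynomial time. By (7), the observations it uses satisfy $\sum_i\theta_i^2\le s^{2-\delta/2}$ for large $s$. In Case 1 it uses only observations with spike $-s/(s+1)$, which contradicts Hypothesis 1. In Case 2 it contradicts Hypothesis 2. □
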